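# On the arithmetic of exponential encodings in quantum extreme learning machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential encoding loads a scalar into a Quantum Extreme Learning Machine (QELM) through rotations with frequencies proportional to $1,b,b^2,\dots$. The base $b$ is usually chosen to maximise the number of Fourier modes. Here we ask which bases allow every bounded target to be approximated with a bounded number of shots, when the reservoir and the measurement are unrestricted. We answer this for every real $b>1$: a base is universal if and only if the Bernoulli convolution with ratio $1/b$ has Hausdorff dimension one. Any deficit in dimension, however small, confines the normalised predictions on $n$ qubits, up to error $\varepsilon$, to one function space of dimension $n^{\Theta(\log(1/\varepsilon))}$. The maximal growth $\Theta(b^n)$ is attainable exactly when the convolution has a density. Thus all rational and all transcendental bases in $(1,2)$ are universal, whereas the golden ratio and the quartic Salem numbers have polynomial-size classical surrogates for every reservoir. At Pisot bases below 2, this collapse affects every product initial state, and an entangled initial state removes it.

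## I. Introduction

A QELM encodes its input in a quantum state, evolves that state with a fixed reservoir, and fits a linear combination of measured expectation values. Xiong et al. [1] analysed these models through their Fourier decomposition, following Ref. [2]. They singled out the exponential encoding [3], which produces $3^n$ frequencies on $n$ qubits, as a possible route beyond classical surrogates [4, 5]. They also suggested that a widely spread Fourier spectrum comes at the price of a small output variance.

Encodings with bases 2 and 3 have been compared through the number and the degeneracies of their frequencies [3, 6–8]. However, a frequency is useful only if it can be given an amplitude above the shot noise. This leads to our question: *for which bases can a QELM approximate every bounded function with a shot budget that does not grow with the complexity of the function?*

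The energy distribution of the encoded state is a rescaled approximation to the law of $\sum_{k\ge1}\xi_kb^{-k}$, where the $\xi_k$ are fair bits. This law is a Bernoulli convolution, and its regularity has been known since Erdős [9] to depend on the arithmetic of $b$. We show that its two classical regularity properties have exact meanings for QELMs. Full dimension is equivalent to universality, and absolute continuity is equivalent to maximal expressivity.

The main step concerns dimension $D<1$. A covering argument then lowers the number of usable Fourier modes from $b^n$ to about $b^{Dn}$, which is still exponential. We prove that the true number is polynomial in $n$. No separation or algebraic assumption is needed, so the result includes the Salem bases whose dimension deficit was discovered only recently [10].

The closest earlier results are of three kinds. The resolvable expressive capacity [11] measures the effect of shot noise for a given reservoir and measurement. References [1, 8] compute the variances of Fourier coefficients for random circuits. References [12, 13] approximate every bounded observable with $n^{O(\log(1/\varepsilon))}$ terms when the input qubits are statistically independent.

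Two cases of our classification follow from known methods. The polynomial upper bound for the standard ternary encoding can be deduced from Refs. [12, 13], because its $3^n$ frequencies are distinct integers. The universality of base 2 is essentially phase estimation [14]. Neither argument extends to a general base, where all qubits depend on one scalar and their frequencies overlap. Table I summarises the outcome.

| Base | Bernoulli convolution | Universal | Resolved expressivity |
|---|---|---|---|
| $b>2$ | $D=\log2/\log b$ | no | $n^{\Theta(\log(1/\varepsilon))}$ |
| $b=2$, almost every $b\in(1,2)$ | has a density [15] | yes | $\Theta(b^n)$ |
| Rational $b\in(1,2)$ | $D=1$ [16], has a density [17] | yes | $\Theta(b^n)$ |
| Transcendental $b\in(1,2)$ | $D=1$ [18] | yes | $\Theta(b^n)$ iff it has a density |
| Pisot $b\in(1,2)$ | $D<1$ [19] | no | $n^{\Theta(\log(1/\varepsilon))}$ |
| Quartic Salem $b\in(1,2)$ | $D<1$ [10] | no | $n^{\Theta(\log(1/\varepsilon))}$ |

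**Table I. Summary of results.** The second column is known. The last two columns follow from Theorems 2 and 3, whose proofs do not use the second column.

## II. Background

### A. QELMs with a shot budget

We use the framework of Ref. [1], with an input $x$ uniform on $[-\pi,\pi]$. Norms and inner products of functions refer to this distribution.

1. **Encoding.** The $n$ accessible qubits are prepared in the state
$$|\psi(x)\rangle=e^{iHx}|+\rangle^{\otimes n},\qquad H=\gamma\sum_{k=0}^{n-1}b^k\,|1\rangle\langle1|_k .$$
The factor $\gamma\in(0,1]$ rescales the data. Up to conventions, Ref. [1] uses $b=3$ and $\gamma=1$.
2. **Reservoir.** Any number of hidden qubits is added and any unitary is applied.
3. **Readout.** The prediction is $f(x)=\sum_k\eta_k\langle O_k\rangle_x$. We call $G=\|\sum_k\eta_kO_k\|_\infty$ its *gain*.

After absorbing the reservoir and the hidden qubits into the observable, the predictions of gain at most one form the set
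$$\mathcal C_n=\{x\mapsto\langle\psi(x)|O|\psi(x)\rangle:\ O=O^\dagger,\ \|O\|_\infty\le1\}.$$

The gain represents the shot cost. Measuring $\sum_k\eta_kO_k$ on $S$ copies estimates $f(x)$ with variance at most $G^2/S$. Conversely, suppose that $|f|\le1$ and that $S$ shots, divided among the $O_k$, give an empirical estimate with variance at most one at every $x$. The triangle and Cauchy–Schwarz inequalities bound the variance of $\sum_k\eta_kO_k$ by $S$. Setting its eigenvalues of modulus above $G$ to zero then changes $f$ by at most $(S+1)/G$.

**Definition 1 (Resolved Fourier-expressivity).** $\mathcal F_\varepsilon(n)$ is the least dimension of a complex linear space of functions that contains a point within distance $\varepsilon$ of every $f\in\mathcal C_n$.

This is a finite-precision version of the Fourier-expressivity of Ref. [1], in the spirit of Kolmogorov widths. One space must serve all reservoirs. To allow gain $G$, replace $\varepsilon$ by $\varepsilon/G$.

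**Definition 2 (Universal base).** The base $b$ is universal if, for every measurable $g:[-\pi,\pi]\to[-1,1]$ and every $\varepsilon>0$, there are $n$, $\gamma$ and $f\in\mathcal C_n$ with $\|f-g\|\le\varepsilon$.

### B. Bernoulli convolutions

Let $(\xi_k)_{k\in\mathbb Z}$ be independent fair bits. The Bernoulli convolution $\nu_b$ is the law of $Y=\sum_{k\ge1}b^{-k}\xi_{n-k}$, which does not depend on $n$. A measurement of $H$ has outcome distributed as $E=\gamma\sum_{k=0}^{n-1}b^k\xi_k$. With $T=\gamma b^n$,
$$0\le TY-E\le\gamma/(b-1).\tag{1}$$

We use two known facts. First, $\nu_b$ is either absolutely continuous or singular [20]. Second, it is exact dimensional [21], so its Hausdorff dimension $D=D(b)$ equals its entropy dimension:
$$D=\lim_{\rho\to0}\frac{\mathsf H(\lfloor Y/\rho\rfloor)}{\log(1/\rho)},\tag{2}$$
where $\mathsf H$ is Shannon entropy.

A Pisot number is a real algebraic integer greater than one whose other conjugates all have modulus less than one. For a Salem number, the other conjugates have modulus at most one, with equality for some. We write $C_b$ for constants that depend only on $b$.

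## III. Fourier analysis at bounded gain

In this section $H$ is any Hamiltonian on the accessible qubits and $|\psi\rangle$ is any initial state. Let $E$ be the outcome of measuring $H$. Put $J=\lfloor E\rfloor$ and $p_j=\Pr[J=j]$, and define
$$s(\omega)=\sum_j\min(p_j,p_{j+\omega}),\qquad \Lambda_\tau=\{\omega\in\mathbb Z:s(\omega)\ge\tau\}.$$
Thus $s(\omega)$ is the overlap of the energy distribution with its translate by $\omega$. Only frequencies with a large overlap matter.

**Proposition 1 (Overlap bound).** *Let $0<\varepsilon<1$, $\tau=e^{-2\pi}\varepsilon^2/8$ and $d=\lceil\log_2(2e^{2\pi}/\varepsilon)\rceil$. Every prediction of gain at most one is within $\varepsilon$ of a function*
$$\sum_{a=0}^{d-1}\frac{x^a}{a!}\sum_{\omega\in\Lambda_\tau}c_{a,\omega}e^{i\omega x},\qquad\text{with }\sum_\omega|c_{a,\omega}|^2\le1\text{ for each }a.$$
*In particular, $\mathcal F_\varepsilon\le d\,|\Lambda_\tau|$.*

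In the other direction, an energy distribution that is nearly translation invariant can be read out accurately.

**Proposition 2 (Readout of smooth spectra).** *Suppose $E$ can be coupled to a random variable $Z$ with density $w$ so that $|Z-E|\le\delta$. Put*
$$A(\omega)=\int\sqrt{w(y)w(y+\omega)}\,dy\ \ge\ 1-\tfrac12\|w-w(\cdot+\omega)\|_1 .$$
*For every real trigonometric polynomial $g=\sum_\omega g_\omega e^{i\omega x}$ with $|g|\le1$, some prediction $f$ of gain at most one satisfies*
$$\Big|f(x)-\sum_\omega A(\omega)g_\omega e^{i\omega x}\Big|\le2\pi\delta\qquad(|x|\le\pi).$$

Both propositions are proved in Appendix A. The first is related to the theory of modes of asymmetry [22], and it uses the second moment of the observable as in Ref. [13]. The second adapts the canonical covariant measurement [23].

## IV. Role of the base

### A. Dimension-induced collapse

We return to the exponential encoding. The following theorem is the source of our negative results.

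**Theorem 1 (Few overlapping translates).** *Suppose $D(b)<1$ and $0<\tau\le1/2$. There is a constant $C(b,\tau)$ such that, for all $n$, all $\gamma\in(0,1]$ and every interval $I$ of length $N\ge3$,*
$$|\Lambda_\tau\cap I|\le C(b,\tau)\,(\log N)^{C_b\log(1/\tau)} .$$

The proof, in Appendix B, has three steps. A dimension deficit makes a shift detectable, with a fixed advantage, at every scale. A reverse martingale shows that the tests at widely separated scales are almost independent. Finally, any set of more than polylogarithmically many shifts branches at many scales, and combining the tests makes the overlap of a typical branch small.

### B. Universality

**Theorem 2 (Universality criterion).** *A base $b>1$ is universal if and only if $D(b)=1$. More precisely:*

*(a) If $D(b)=1$, then for every $\gamma\in(0,1]$ and every measurable $g$ with values in $[-1,1]$,*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal C_n}\|f-g\|\le C_b\gamma .$$

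*(b) If $D(b)<1$, then the chirps $\chi_N(x)=\cos(Nx^2)$ satisfy*
$$\lim_{N\to\infty}\ \sup_{n,\gamma}\ \sup_{f\in\mathcal C_n}|\langle f,\chi_N\rangle|=0 .$$

This theorem and the next two are proved in Appendix C. Since $\|\chi_N\|^2\to1/2$, part (b) says that at any fixed gain no QELM does appreciably better on a fast chirp than the constant prediction zero. Additional qubits do not help.

In case (a), chirps can be approximated at gain one, although they have variance close to $1/2$ and uniformly small Fourier coefficients. Whether the trade-off suggested in Ref. [1] is unavoidable therefore depends on $D(b)$.

### C. Expressivity and classical surrogates

**Theorem 3 (Growth of the resolved Fourier-expressivity).** *Fix $b>1$, $\gamma\in(0,1]$ and $0<\varepsilon\le1/6$.*

*(a) If $D(b)<1$, there are constants $c,C>0$, independent of $n$, such that*
$$c\,n^{\lfloor\log_2(1/(3\varepsilon))\rfloor}\le\mathcal F_\varepsilon(n)\le C\,n^{C_b\log(1/\varepsilon)} .$$

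*(b) If $\nu_b$ is absolutely continuous and $\gamma\le(b-1)/50$, then $\mathcal F_\varepsilon(n)=\Theta(b^n)$.*

*(c) If $\nu_b$ is singular, then $\mathcal F_\varepsilon(n)=o(b^n)$.*

In case (a), the functions $x^ae^{i\omega x}$ of Proposition 1 form a classical model of polynomial size. They depend only on the encoding. For every target, their best linear fit has error at most $\varepsilon$ above that of the best QELM of gain one.

Frequency counting cannot detect this behaviour. A rational $b\in(1,2)$ has numerator at least 3, so it is not a root of a nonzero polynomial with coefficients in $\{0,\pm1,\pm2\}$. It therefore produces exactly $3^n$ frequencies, with the same degeneracies as base 3. Yet its resolved expressivity is exponential, while that of base 3 is polynomial.

Even a minute deficit causes the collapse. For the Salem root $b=1.722\ldots$ of $X^4-X^3-X^2-X+1$, Refs. [10, 24] give $0<1-D<5\cdot10^{-7}$, and part (a) applies.

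### D. Role of the initial state

One might try to repair a bad base by repeating its rotations or by changing the initial state. For Pisot bases we can treat both options, with bounds that are uniform in $\varepsilon$.

**Theorem 4 (Product and entangled initial states).** *Let $b\ne2$ be a Pisot number and let $0<\varepsilon\le1/6$.*

*(a) Apply each of the $n$ rotations to $R$ separate qubits, and start from any pure product state. For all $n$, $R$ and $\gamma\in(0,1]$,*
$$\mathcal F_\varepsilon\le(2n)^{C_b^R\log(1/\varepsilon)} .$$

*(b) If $b<2$, $R=1$ and $\gamma\le1/50$ is fixed, then suitable entangled initial states give $\mathcal F_\varepsilon=\Theta(b^n)$.*

For fixed $R$, part (a) gives surrogates of size $e^{O(\log^2n)}$ even at polynomial gain and inverse-polynomial error. The size remains subexponential for $R$ up to a small multiple of $\log n$. For the golden ratio, entanglement before the encoding thus provides an exponential gain in expressivity that no entanglement in the reservoir can supply.

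## V. Discussion

With a bounded shot budget, the power of an exponential encoding is decided by the fine structure of its energy distribution. The dependence on the base is not monotone: $3/2$ is universal, the golden ratio is not, $2$ is universal, and $3$ is not. These statements concern an exact base and large $n$. At a given $n$, bases that differ by much less than $b^{-n}/n$ give almost identical states.

The results have three limits. They concern representation, so we do not bound the circuit size of the optimal reservoir or the time needed to list $\Lambda_\tau$. The upper bounds extend to input distributions with bounded density, but not to arbitrary ones. Finally, if $\nu_b$ is singular and has dimension one, then $b$ is universal and $\mathcal F_\varepsilon(n)=o(b^n)$, but we do not determine the exact growth. We know of no base proved to be of this kind.

It would be interesting to find the corresponding criterion for recurrent reservoirs, where encoding steps alternate with the dynamics.

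## Appendix A: Fourier analysis at bounded gain

### 1. Proof of Proposition 1

Write $H=\lfloor H\rfloor+V$, where $V$ commutes with $H$ and $0\le V\le1$. Write $|\psi\rangle=\sum_j\sqrt{p_j}\,|e_j\rangle$, where the $|e_j\rangle$ are unit eigenvectors of $\lfloor H\rfloor$ with eigenvalues $j$. Terms with $p_j=0$ are omitted throughout. We have
$$e^{-iVx}Oe^{iVx}=\sum_{a\ge0}\frac{x^a}{a!}O^{(a)},\qquad O^{(0)}=O,\quad O^{(a+1)}=-i\big[V-\tfrac12,\,O^{(a)}\big],$$
and each $O^{(a)}$ has norm at most one. Hence $f=\sum_ax^af_a/a!$, where $|f_a|\le1$ and $f_a$ has Fourier coefficients
$$c_{a,\omega}=\sum_j\sqrt{p_jp_{j+\omega}}\,\langle e_j|O^{(a)}|e_{j+\omega}\rangle .$$

Since $p_jp_k\le\min(p_j,p_k)(p_j+p_k)$, the Cauchy–Schwarz inequality gives
$$|c_{a,\omega}|^2\le s(\omega)\sum_j(p_j+p_{j+\omega})\,|\langle e_j|O^{(a)}|e_{j+\omega}\rangle|^2 .$$
Every row and column of $O^{(a)}$ has Euclidean norm at most one, so $\sum_{\omega\notin\Lambda_\tau}|c_{a,\omega}|^2\le2\tau$. Dropping these frequencies and all terms with $a\ge d$ causes an error of at most
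$$e^\pi\sqrt{2\tau}+\sum_{a\ge d}\frac{\pi^a}{a!}\le\frac\varepsilon2+2^{-d}e^{2\pi}\le\varepsilon .$$
Parseval's identity gives $\sum_\omega|c_{a,\omega}|^2\le1$. ∎

### 2. Proof of Proposition 2

Define a contraction $\Phi$ from the qubits to $L^2(\mathbb R)$ as follows. First project onto the subspace of vectors $F(H)|\psi\rangle$, where $F$ is any function. Then send $F(H)|\psi\rangle$ to
$$y\mapsto\mathbb E[F(E)\mid Z=y]\,\sqrt{w(y)} .$$
The unit vector $u_x(y)=e^{ixy}\sqrt{w(y)}$ satisfies $\|\Phi\psi(x)-u_x\|\le|x|\delta$.

On $L^2(\mathbb R)$, let $(M_gu)(y)=\sum_\omega g_\omega u(y+\omega)$. This is the Fourier multiplier with symbol $g$, so it is self-adjoint with norm at most one. Moreover,
$$\langle u_x,M_gu_x\rangle=\sum_\omega A(\omega)g_\omega e^{i\omega x}.$$
The observable $O=\Phi^\dagger M_g\Phi$ therefore has the required property. ∎

## Appendix B: Translates of the energy distribution

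### 1. Dimension and detectability of shifts

Let $U$ be uniform on $[0,1]$ and independent of the bits. Let $v_\rho$ be the density of $Y+\rho U$, and put
$$\Delta(\rho)=\|v_\rho-v_\rho(\cdot-\rho)\|_1 .$$
The next lemma uses the monotonicity of entropy between two scales, a standard tool for Bernoulli convolutions [16, 25].

**Lemma 1.** *We have $\Delta(\rho/b)\le\Delta(\rho)$ for all $\rho>0$. Moreover, $\inf_\rho\Delta(\rho)=0$ if and only if $D=1$.*

*Proof.* Let $Q$ be an independent uniform element of $\{0,\dots,M-1\}$, and let $h(\rho)$ be the differential entropy of $Y+\rho U$. Since $U+Q$ is uniform on $[0,M]$, the mutual information between $Q$ and the observation $Y+\rho(U+Q)$ is
$$I_M(\rho)=h(M\rho)-h(\rho).$$

The variable $Y$ has the law of $(Y+\xi)/b$, where $\xi$ is an independent bit. Hence the observation at scale $\rho/b$ can be simulated from the one at scale $\rho$ by adding $\xi$ and dividing by $b$. Data processing gives $I_M(\rho/b)\le I_M(\rho)$ and $\Delta(\rho/b)\le\Delta(\rho)$.

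From $v_\rho(y)=\nu_b([y-\rho,y])/\rho$ we obtain
$$h(\rho)=\log\rho+\int_0^1\mathsf H(\lfloor Y/\rho+t\rfloor)\,dt=\log\rho+\mathsf H(\lfloor Y/\rho\rfloor)+O(1).$$
By Eq. (2), $h(\rho)=(1-D+o(1))\log\rho$ as $\rho\to0$. Grids with comparable meshes give entropies that differ by a bounded amount. Therefore $|I_M(\rho)-I_M(\rho')|\le C_b$ whenever $1/b\le\rho/\rho'\le b$, uniformly in $M$.

If $D=1$, then $\sum_{i=1}^mI_2(2^{-i})=h(1)-h(2^{-m})=o(m)$. Pinsker's inequality gives $I_2(\rho)\ge\Delta(\rho)^2/8$, so $\inf\Delta=0$.

Now let $D<1$. For each $i\ge1$, some $\rho b^{-k}$ with $k\ge0$ is within a factor $b$ of $\rho M^{-i}$. Thus $I_M(\rho)\ge I_M(\rho M^{-i})-C_b$. Averaging over $i\le m$ and letting $m\to\infty$ gives
$$I_M(\rho)\ge(1-D)\log M-C_b\qquad\text{for every }\rho>0.$$
Fix $M$ so that the right side is at least one.

Let $v^{(j)}=v_\rho(\cdot-j\rho)$ for $0\le j<M$, and let $\bar v$ be their average. Then $|v^{(j)}-\bar v|\le M\bar v$ and $\|v^{(j)}-\bar v\|_1\le M\Delta(\rho)$. Bounding relative entropy by the $\chi^2$ divergence,
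$$1\le I_M(\rho)\le\frac1M\sum_j\int\frac{(v^{(j)}-\bar v)^2}{\bar v}\le M^2\Delta(\rho).$$
Hence $\inf\Delta\ge M^{-2}$. ∎

### 2. Trees of frequencies

The trees below are analogous to the mistake trees of online learning [26]. Write $t_N=\lfloor\log_{3/2}N\rfloor+1$.

**Lemma 2.** *Let $q\ge2$ and $K\ge1$ be integers, and let $N\ge1$. Suppose $\Lambda\subset\mathbb Z$ has diameter at most $N$ and $|\Lambda|\ge q(2qt_N)^K$. Then there are points $\omega_\sigma\in\Lambda$, indexed by $\sigma\in\{0,1\}^K$, and numbers $a_i,r_i$ depending only on $\sigma_1,\dots,\sigma_{i-1}$, such that*
$$|\omega_\sigma-a_i-\sigma_ir_i|\le r_i/q,\qquad r_{i+1}\le r_i/q,\qquad q\le r_i\le\operatorname{diam}\Lambda .$$

*Proof.* Keep the most populated residue class modulo $q$, which has at least $(2qt_N)^K$ points. We show how to split any subset $P$ of this class with $|P|\ge2$.

Repeatedly delete the points in the less populated of the two closed outer thirds of the current convex hull. Each step multiplies the diameter by at most $2/3$, so one point remains after at most $t_N$ steps. At some step, both outer thirds therefore contain at least $(|P|-1)/t_N\ge|P|/(2t_N)$ points.

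Divide each of these two thirds into $q$ equal intervals and keep the most populated one. This gives a left set $P_0$ and a right set $P_1$, each with at least $|P|/(2qt_N)$ points. Choose $a\in P_0$ and $a+r\in P_1$. Then $r$ is at least one third of the length of the hull at that step, so both sets have diameter at most $r/q$. Also $r\ge q$, because $r$ is a positive multiple of $q$.

Applying this splitting recursively $K$ times proves the lemma. ∎

### 3. Combining tests across scales

For every set $S\subset\mathbb Z$, the definition of the overlap gives
$$s(\omega)\le\Pr[J\in S]+\Pr[J+\omega\notin S].\tag{3}$$

**Lemma 3.** *Let $X$ be a random variable with $|X-J|\le B$. Let $0<c\le1$, and let $q\ge16(B+1)/c$ be an integer. For $q\le r\le\operatorname{diam}\Lambda_\tau$, let $\varphi_r:\mathbb R\to[-1,1]$ be $(4/r)$-Lipschitz. Suppose that*
$$\Pr\Big[\sum_{i=1}^K\big(\varphi_{r_i}(X+r_i)-\varphi_{r_i}(X)\big)<cK\Big]\le\eta\tag{4}$$
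*for every deterministic sequence in this range with $r_{i+1}\le r_i/q$. If $\tau>\eta+2e^{-c^2K/128}$, then every interval of length $N\ge1$ contains fewer than $q(2qt_N)^K$ points of $\Lambda_\tau$.*

*Proof.* Otherwise Lemma 2 provides a tree with all $\omega_\sigma\in\Lambda_\tau$. Let $\sigma$ be uniform and independent of $(X,J)$. Put $\epsilon_i=2\sigma_i-1$ and
$$\Gamma(y,\sigma)=\sum_{i=1}^K\epsilon_i\,\varphi_{r_i}(y-a_i).$$
For fixed $y$, the summands are martingale differences bounded by one. Azuma's inequality gives
$$\Pr[\Gamma(J,\sigma)\ge cK/8]\le e^{-c^2K/128}.\tag{5}$$

Now take $y=J+\omega_\sigma$. The argument $y-a_i$ differs from $X+\sigma_ir_i$ by at most $B+r_i/q$. Replacing it by $X+\sigma_ir_i$ changes the $i$th summand by at most $4(B+1)/q\le c/4$. Furthermore,
$$\epsilon_i\,\varphi_{r_i}(X+\sigma_ir_i)=\frac{\varphi_{r_i}(X+r_i)-\varphi_{r_i}(X)}2+\epsilon_i\,\frac{\varphi_{r_i}(X+r_i)+\varphi_{r_i}(X)}2 .$$

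Conditionally on $\sigma$, Eq. (4) shows that the first terms sum to at least $cK/2$, except with probability $\eta$. Conditionally on $X$, the second terms are martingale differences bounded by one. They sum to at least $-cK/8$, except with probability $e^{-c^2K/128}$. Hence
$$\Pr[\Gamma(J+\omega_\sigma,\sigma)<cK/8]\le\eta+e^{-c^2K/128}.\tag{6}$$

Apply Eq. (3) with $S=\{y:\Gamma(y,\sigma)\ge cK/8\}$ and average over $\sigma$. Equations (5) and (6) give $\mathbb E_\sigma s(\omega_\sigma)<\tau$, a contradiction. ∎

### 4. Proof of Theorem 1

By Lemma 1, $\Delta_0=\inf_\rho\Delta(\rho)>0$. Put $c=\Delta_0^2/8\le1/2$, which depends only on $b$.

*Step 1: a test at one scale.* Let $Q$ be an independent fair bit. For $L\in\mathbb Z$ and $\rho>0$, put
$$X_L=\sum_{k<L}b^k\xi_k,\qquad Z_L=X_L+\rho(U+Q),\qquad u_L(z)=\mathbb E[2Q-1\mid Z_L=z].$$
Choose a version with $|u_L|\le1$, and define
$$\phi_{L,\rho}(y)=\int_0^1u_L(y+\rho t)\,dt,\qquad W_{L,\rho}(\xi)=\phi_{L,\rho}(X_L+\rho)-\phi_{L,\rho}(X_L).$$
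The function $\phi_{L,\rho}$ is bounded by one and is $(2/\rho)$-Lipschitz. By construction,
$$W_{L,\rho}=2\,\mathbb E[(2Q-1)u_L(Z_L)\mid\xi].\tag{7}$$
Since $X_L$ has the law of $b^LY$, we have $\mathbb E|u_L(Z_L)|=\Delta(\rho b^{-L})/2$. Therefore
$$\mathbb EW_{L,\rho}=2\,\mathbb E\,u_L(Z_L)^2\ge\Delta_0^2/2=4c.\tag{8}$$

*Step 2: the test is almost local in the bits.* The σ-algebras $\mathcal G_L=\sigma(Z_L,\xi_L,\xi_{L+1},\dots)$ decrease with $L$, because $Z_{L+1}=Z_L+b^L\xi_L$. (A similar family is used for Salem bases in Ref. [24].) The bits $\xi_k$ with $k\ge L$ are independent of $(Q,Z_L)$, so
$$u_L(Z_L)=\mathbb E[2Q-1\mid\mathcal G_L].$$
This is a bounded reverse martingale, and it converges in $L^2$ as $L\to\infty$. By Eq. (7), so does $W_{L,\rho}$.

Choose an integer $p\ge1$ with $b^{1/p}\le1+c/2$, and let $\mathcal P=\{b^{j/p}:0\le j<p\}$. The family
$$\mathcal W=\{W_{L,\rho}:\ \rho\in\mathcal P,\ b^L\ge(b-1)/2\}$$
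is a finite union of convergent sequences, so it is relatively compact in $L^2$. As $\ell\to\infty$, conditional expectation given $\xi_{-\ell},\dots,\xi_\ell$ converges to the identity, uniformly on compact sets. We can thus choose $\ell=\ell(b,\tau)$ such that
$$\mathbb E|W-\overline W|\le c\tau/4\quad\text{for all }W\in\mathcal W,\qquad\text{where }\overline W=\mathbb E[W\mid\xi_{-\ell},\dots,\xi_\ell].\tag{9}$$

*Step 3: many scales.* We apply Lemma 3 with $X=TY=\gamma X_n$. By Eq. (1), we may take $B=b/(b-1)$. Choose an integer
$$q>\max\{16(B+1)/c,\ 2b^{2\ell+1}\}.$$

Given $r$, choose $m\in\mathbb Z$ and $\rho\in\mathcal P$ such that $\tilde r=\gamma b^m\rho$ satisfies $\tilde r\le r\le(1+c/2)\tilde r$. Set
$$\varphi_r(y)=\phi_{n-m,\rho}\big(y/(\gamma b^m)\big).$$
Its Lipschitz constant is at most $2/\tilde r\le4/r$. The increment $\varphi_r(X+\tilde r)-\varphi_r(X)$ equals $W_{n-m,\rho}$ evaluated on the shifted bits $(\xi_{k+m})_k$. Replacing $\tilde r$ by $r$ changes it by at most $c$.

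We have $\gamma b^m\le r\le\operatorname{diam}\Lambda_\tau\le2T/(b-1)$. Hence $b^{n-m}\ge(b-1)/2$, and $W_{n-m,\rho}\in\mathcal W$.

Consider a sequence with $r_{i+1}\le r_i/q$. Write $m_i$ for the corresponding integers, and $W_i,\overline W_i$ for the shifted variables. Since $\gamma b^{m_i}\le r_i\le2\gamma b^{m_i+1}$, the choice of $q$ gives $m_i-m_{i+1}>2\ell$. The $\overline W_i$ therefore depend on disjoint sets of bits and are independent. They lie in $[-2,2]$ and have mean at least $4c$, by Eq. (8). Hoeffding's inequality, and Markov's inequality with Eq. (9), give
$$\Pr\Big[\sum_i\overline W_i<3cK\Big]\le e^{-c^2K/8},\qquad\Pr\Big[\sum_i|W_i-\overline W_i|>cK\Big]\le\frac\tau4 .$$
Thus Eq. (4) holds with $\eta=\tau/4+e^{-c^2K/8}$.

For $K=\lceil128c^{-2}\log(5/\tau)\rceil$ we have $\eta+2e^{-c^2K/128}\le\tau/4+3\tau/5<\tau$. Lemma 3 gives $|\Lambda_\tau\cap I|<q(2qt_N)^K$. Here $q$ depends only on $b$ and $\tau$, and $K\le C_b\log(1/\tau)$. ∎

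## Appendix C: Universality and expressivity

### 1. Proof of Theorem 2

*(a)* Fejér means preserve the bound $|g|\le1$ and converge in $L^2$. We may therefore assume that $g$ is a trigonometric polynomial.

Given $\eta>0$, Lemma 1 provides $\rho$ with $\Delta(\rho)\le\eta$. For all large $n$ there is $k\ge0$ such that $r=T\rho b^{-k}$ lies in $(\gamma/b,\gamma]$. By the same lemma, $\Delta(r/T)\le\eta$.

Put $Z=TY+r(U+U')$, where $U'$ is an independent copy of $U$. By Eq. (1), $|Z-E|\le\delta:=\gamma(2+1/(b-1))$. If $v$ is the density of $TY+rU$, then the density $w$ of $Z$ has derivative $(v-v(\cdot-r))/r$. Hence
$$\|w'\|_1=\Delta(r/T)/r\le\eta b/\gamma,\qquad\text{so}\qquad 1-A(\omega)\le|\omega|\,\eta b/(2\gamma).$$
Proposition 2 yields $f\in\mathcal C_n$ with
$$\|f-g\|\le2\pi\delta+\frac{\eta b}{2\gamma}\sum_\omega|\omega g_\omega| .$$
Since $\eta$ is arbitrary, (a) follows.

*(b)* Fix $0<\varepsilon<1$, and take $\tau$ and $d$ from Proposition 1. For $a<d$, the Fourier coefficient of $x^a\chi_N$ at $\omega$ has modulus at most
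$$C\min\{N^{-1/2},\,N/|\omega|\},$$
where $C$ depends only on $d$. The first bound is van der Corput's second-derivative estimate, and the second follows from one integration by parts.

The sum of the squared moduli over $\omega\in\Lambda_\tau$ is therefore at most
$$C'\,\frac{|\Lambda_\tau\cap[-N^3,N^3]|+1}{N}.$$
By Theorem 1, this tends to zero uniformly in $n$ and $\gamma$. Proposition 1 and the Cauchy–Schwarz inequality give $|\langle f,\chi_N\rangle|\le\varepsilon+o(1)$, uniformly in $n$, $\gamma$ and $f$. This proves (b).

Part (a) gives universality on letting $\gamma\to0$. Part (b) excludes it, because $\|f-\chi_N\|^2\ge\|\chi_N\|^2-2|\langle f,\chi_N\rangle|\ge1/2-o(1)$. ∎

### 2. Proof of Theorem 3

The lower bounds use one observation. Suppose $N$ vectors have a Gram matrix with all eigenvalues at least $1/2$, and each lies within distance $1/2$ of a subspace $\mathcal V$. The sum of their squared distances to $\mathcal V$ is at least $(N-\dim\mathcal V)/2$ and at most $N/4$. Hence
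$$\dim\mathcal V\ge N/2.\tag{10}$$

*(a)* The set $\Lambda_\tau$ lies in $[-T/(b-1),T/(b-1)]$. Proposition 1 and Theorem 1 give the upper bound.

For the lower bound, fix an integer $m$ with $b^m\ge2$. Keep the indices $j<n$ that are multiples of $m$ and satisfy $\gamma b^j\ge2$. There are $n'=n/m-O(1)$ of them. Let $k=\lfloor\log_2(1/(3\varepsilon))\rfloor\ge1$. For each set $S$ of $k$ such indices, put $\omega_S=\gamma\sum_{j\in S}b^j$. The Hermitian part of $\bigotimes_{j\in S}|0\rangle\langle1|_j$ has norm at most one and gives the prediction $2^{-k}\cos(\omega_Sx)$.

The numbers $\pm\omega_S$ are at mutual distance at least 2. For real frequencies with this separation, the Montgomery–Vaughan inequality [27] states that
$$\Big\|\sum_\omega c_\omega e^{i\omega x}\Big\|^2\ge\frac12\sum_\omega|c_\omega|^2 .$$
Thus the Gram matrix of the functions $\sqrt2\cos(\omega_Sx)$ has eigenvalues at least $1/2$. Each of these functions lies within $\sqrt2\,2^k\varepsilon<1/2$ of any space admissible in Definition 1. Equation (10) gives $\mathcal F_\varepsilon(n)\ge\frac12\binom{n'}k$, which proves the bound for large $n$. The remaining $n$ are covered by $\mathcal F_\varepsilon(n)\ge1$.

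*(b)* The bound $O(b^n)$ follows from Proposition 1 and the range of $\Lambda_\tau$.

For the lower bound, apply Proposition 2 with $Z=TY$ and $\delta=1/50$. Translation is continuous in $L^1$, so there is $c_0>0$ such that $A(\omega)\ge0.95$ for $|\omega|\le c_0T$. For each integer $1\le\omega\le c_0T$, the function $\cos(\omega x)$ is then within $2\pi/50+0.05<0.18$ of $\mathcal C_n$. Since $\sqrt2\,(0.18+1/6)<1/2$, Eq. (10) applies to the orthonormal functions $\sqrt2\cos(\omega x)$. It gives $\mathcal F_\varepsilon(n)\ge\lfloor c_0T\rfloor/2$.

*(c)* Choose a compact set $F$ of Lebesgue measure zero with $\nu_b(F)\ge1-\tau/2$. Let $S$ be the set of integers within distance $b/(b-1)$ of $TF$. Then $|S|=o(T)$ and $\Pr[J\notin S]\le\tau/2$.

Equation (3), applied to the complement of $S$, shows that $\Pr[J+\omega\in S]\ge\tau/2$ for every $\omega\in\Lambda_\tau$. These probabilities sum to $|S|$ over all $\omega\in\mathbb Z$. Hence $|\Lambda_\tau|\le2|S|/\tau=o(T)$, and Proposition 1 completes the proof. ∎

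### 3. Proof of Theorem 4

*(a)* We build the tests of Lemma 3 from the non-decaying Fourier coefficients found by Erdős [9]. Let $\|t\|_{\mathbb Z}$ denote the distance from $t$ to the nearest integer. Since $b$ is Pisot, $\|b^j\|_{\mathbb Z}$ decays exponentially as $j\to\pm\infty$.

No power of $b$ lies in $\mathbb Z+1/2$. For $j\ge0$ this holds because $b^j$ is an algebraic integer. For $j<0$ it would force $b=2^{1/|j|}$, which is Pisot only when $b=2$. Consequently,
$$\Sigma=\sum_{j\in\mathbb Z}\|b^j\|_{\mathbb Z}<\infty,\qquad\kappa=\prod_{j\in\mathbb Z}|\cos(\pi b^j)|>0 .$$

For a product state, $E=\gamma\sum_{k=0}^{n-1}\sum_{l=1}^Rb^k\xi_{k,l}$, where the bits are independent and possibly biased. Given $r$, choose $m\in\mathbb Z$ such that $\theta=2\pi b^{-m}/\gamma$ satisfies $\pi/(2b)<\theta r\le\pi/2$. For every bias $p\in[0,1]$ we have $|1-p+pe^{it}|\ge|\cos(t/2)|$. Therefore $|\mathbb Ee^{i\theta E}|\ge\kappa^R$.

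Let $\alpha=\arg\mathbb Ee^{i\theta E}$ and $\varphi_r(y)=\sin(\theta y-\alpha)$. This function is $(4/r)$-Lipschitz, and
$$\mathbb E[\varphi_r(E+r)-\varphi_r(E)]=|\mathbb Ee^{i\theta E}|\sin(\theta r)\ge\kappa^R/b=:2c .$$

Take $X=E$, $B=1$ and $q=\lceil32/c\rceil$. Since $q>b$, the integers $m_i$ attached to a sequence with $r_{i+1}\le r_i/q$ are distinct. Changing one bit $\xi_{k,l}$ changes the sum in Eq. (4) by at most
$$d_k=4\pi\sum_{i=1}^K\|b^{k-m_i}\|_{\mathbb Z}.$$
We have $d_k\le4\pi\Sigma$ and $\sum_kd_k\le4\pi\Sigma K$. The sum of the squared changes over all bits is thus at most $16\pi^2\Sigma^2RK$. McDiarmid's bounded-differences inequality gives Eq. (4) with
$$\eta=\exp\big(-c^2K/(8\pi^2\Sigma^2R)\big).$$

Lemma 3 therefore applies with $K=\lceil C_bRc^{-2}\log(4/\tau)\rceil$ and $N=\max\{1,\,2Rb^n/(b-1)\}$. Here $\log q\le C_bR$ and $t_N\le C_b(n+\log R)$. Proposition 1 gives
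$$\log\mathcal F_\varepsilon\le\log d+(K+1)\log(2qt_N)\le C_b^R\log(1/\varepsilon)\log(2n),$$
after increasing $C_b$.

*(b)* For $b<2$ we have $b^k\le1+\sum_{0\le j<k}b^j$. By induction on $n$, consecutive distinct eigenvalues of $H$ differ by at most $\gamma$.

Let $Z$ be uniform on $[0,\|H\|_\infty]$, and let $E$ be the largest eigenvalue not exceeding $Z$. Choose a unit eigenvector $|e\rangle$ for each distinct eigenvalue $e$, and take the initial state
$$|\psi\rangle=\sum_e\sqrt{\Pr[E=e]}\,|e\rangle .$$
Proposition 2 applies with $\delta=1/50$ and $A(\omega)=1-|\omega|/\|H\|_\infty$ for $|\omega|\le\|H\|_\infty$. The argument for Theorem 3(b) now gives $\mathcal F_\varepsilon=\Theta(b^n)$. By part (a), this state is entangled for all large $n$. ∎
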